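# Safety Certification Without Identification: Minimax Sample Complexity for Unknown Dynamics Under Unknown Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven safety certificates for a system $x^+=f(x,u)+v$ are usually built by bounding the regression error of $f$ and making a barrier function robust to that error. We show that this can cost far more data than certification requires. Let $f$ lie in a reproducing kernel Hilbert space (RKHS) on $[0,1]^p$, and let the noise be i.i.d. with an arbitrary unknown law of bounded support. From randomly placed transitions we construct a controller and a time-varying barrier that, with high confidence, are valid at every initial state. The certified $N$-step failure probability is within $O(\varepsilon)$ of the best achievable against state perturbations of size $\eta$.

For Matérn-$\nu$ kernels this takes $\tilde O(N\varepsilon^{-2}(\eta^{-p/\nu}+N))$ samples, and we prove a matching lower bound for $\nu>1$ and small $\eta$. The exponent $p/\nu$ is that of noise-free interpolation, whereas estimating $f$ to accuracy $\eta$ requires exponent $2+p/\nu$. For squared exponential and analytic deep kernels, $\tilde O(N^2\varepsilon^{-2})$ samples suffice, with polylogarithmic dependence on $1/\eta$. With these kernels, unstable systems can be certified from a number of samples polynomial in the horizon, while certification through a confidence set for $f$ can need exponentially many.

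## 1 Introduction

Error bounds for Gaussian process regression (GPR) are a standard route from data to safety guarantees. One encloses the unknown dynamics in a band and searches for a stochastic barrier function that works for every model in the band. Reed, Laurenti, and Lahijanian (2024) showed that bounded noise allows much narrower bands, and that narrower bands give much better certificates. Their work leaves a basic question unanswered: how much data does a valid and nearly tight certificate need?

Narrowing the band does not settle this question. Under generic noise, a band of width $\eta$ costs at least order $\eta^{-2}$ samples. If the dynamics expand distances, the width must be exponentially small in the horizon. Moreover, the noise law is typically unknown too, and it is observed only through the residuals of an imperfect model.

In this paper, we determine the sample complexity of certification by a different route. If the noise is spread out in some direction, then $f$ is hard to learn in that direction, but an error there barely changes any transition probability. If the noise has fine structure, then small errors matter, but the same structure exposes them in the data. We show that these effects cancel for every noise law. The obstacles are that the law itself cannot be learned at resolution $\eta$ from so few samples, and that a certificate must hold at all states.

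Our contributions are the following.

1. We give a uniform error bound, measured relative to the unknown noise, that holds for every bounded noise law (Theorem 1). It rests on a new inequality for polynomial maps (Lemma 2).
2. We construct valid and nearly optimal barriers and controllers at the noise-free approximation rate of the kernel (Theorem 2 and Corollaries 1 and 2).
3. We prove a matching lower bound for Matérn kernels, and an exponential separation from certification through confidence sets for $f$ (Theorem 3 and Proposition 1).

**Related Works.** Error bounds for kernel regression under non-Gaussian noise are given by Chowdhury and Gopalan (2017), Hashimoto et al. (2022), Reed et al. (2024), Teutsch et al. (2026), and Lahr et al. (2026). They bound the error in $f$, so they are subject to regression lower bounds such as those of Scarlett et al. (2017) and Prajapat et al. (2025).

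Samari et al. (2026) survey data-driven formal methods. Gracia et al. (2024) and Wu et al. (2026) treat unknown noise with known dynamics. Nazeri et al. (2025) allow both to be unknown but sample them separately. Badings et al. (2026) need only observed transitions and a Lipschitz assumption, and Zhang and Soudjani (2026) give asymptotic guarantees for nonparametric synthesis. To our knowledge, matching upper and lower bounds were not previously known when both the dynamics and the noise are unknown.

In online control, Kakade et al. (2020) obtain regret polynomial in the horizon for RKHS dynamics with Gaussian noise, by comparing transition laws. The guarantees of Curi et al. (2020) allow sub-Gaussian noise but can be exponential in the horizon. We also compare transition laws, but for an unknown and possibly singular noise law, and we certify all initial states from passive data.

Our proofs use several earlier ideas:

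- robust pairwise tests (Le Cam 1973; Birgé 1983);
- estimation through independence of residuals (Brown and Wegkamp 2002);
- bases of maximal volume (Awerbuch and Kleinberg 2004);
- the pigeonhole bound for dissociated sets (Tao and Vu 2006);
- counterexample-guided refinement (Clarke et al. 2000);
- the total-variance argument of Azar et al. (2013).

## 2 Setup and Background

Let $Z=[0,1]^d\times U=[0,1]^p$, where $U=[0,1]^{p-d}$. The case $p=d$ is a system without control. Distances use the maximum norm $|\cdot|$. We consider
$$
x(k+1)=f(x(k),u(k))+v(k),
$$
where $f:Z\to\mathbb R^d$ is unknown and the $v(k)$ are i.i.d. with unknown law $P$.

**Assumption 1.** Each component of $f$ has norm at most $B$ in the RKHS of a continuous kernel $\kappa$ on $Z$, and $|v|\le\sigma_v$ almost surely. The quantities $\kappa$, $B$ and $\sigma_v$ are known.

The noise need not be centered, have a density, or have independent coordinates. The data are $n$ pairs $(z_i,y_i)$ with $y_i=f(z_i)+v_i$. The $z_i$ are uniform on $Z$, the $v_i$ have law $P$, and all of them are independent.

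We write $Q+e$ for the translate of a law $Q$ by a vector $e$. Thus $\mu(z)=P+f(z)$ is the true transition law. We set $K=1+\sigma_v+B\max_z\kappa(z,z)^{1/2}$.

### 2.1 Certificates and Their Tightness

Fix a Borel safe set $X_s\subset[0,1]^d$, its complement $X_u=\mathbb R^d\setminus X_s$, and a horizon $N$. A *certificate* consists of Borel functions $\mathcal B_0,\dots,\mathcal B_N:\mathbb R^d\to[0,1]$, equal to $1$ on $X_u$, and Borel controllers $\pi_1,\dots,\pi_N:X_s\to U$. The index counts the remaining steps. The certificate is *valid* if
$$
\mathbb E\,\mathcal B_{k-1}\big(f(x,\pi_k(x))+v\big)\le\mathcal B_k(x)\qquad(x\in X_s,\ 1\le k\le N).\tag{1}
$$
By induction, the controlled system started at $x$ then leaves $X_s$ within $N$ steps with probability at most $\mathcal B_N(x)$. Such time-varying barriers are studied by Mazouz et al. (2026). A stationary barrier $\mathcal B$ with expected increase at most $\beta$ gives the special case $\mathcal B_k=\min\{1,\mathcal B+k\beta\}$.

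The certificate $\mathcal B_k\equiv1$ is always valid, so we need a benchmark. For a bounded function $F$, let $F^{[\eta]}(y)=\sup_{|y'-y|<\eta}F(y')$, which is lower semicontinuous. Put $V_0^\eta=\mathbf 1_{X_u}$. For $k\ge1$, put $V_k^\eta=1$ on $X_u$ and
$$
V_k^\eta(x)=\inf_{u\in U}\mathbb E\,(V_{k-1}^\eta)^{[\eta]}\big(f(x,u)+v\big)\qquad(x\in X_s).\tag{2}
$$
This is the optimal failure probability when $f$ and $P$ are known and an adversary may move the state by less than $\eta$ after each step. It is nondecreasing in $\eta$. A certificate is *$(\eta,\varepsilon)$-tight* if
$$
\sqrt{\mathcal B_N(x)}\le\sqrt{V_N^\eta(x)}+\varepsilon\qquad\text{for all }x.
$$
For $\varepsilon\le1$ this gives $\mathcal B_N\le V_N^\eta+3\varepsilon$. It gives $\mathcal B_N\le\varepsilon^2$ wherever $V_N^\eta=0$.

### 2.2 Existing Error Bounds

Consider one output coordinate and zero-mean noise. Let $W_z$ be the weight vector of the GPR mean $\hat f_{\rm GP}(z)$, and let $\sigma_D(z)$ be the posterior standard deviation. Theorem 1 of Reed et al. (2024) implies that, for each $z$, with probability at least $1-\delta$,
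$$
|\hat f_{\rm GP}(z)-f(z)|\le B\sigma_D(z)+\sigma_v\|W_z\|_2\sqrt{2\log(2/\delta)}.
$$
The second term is the cost of averaging out the noise, and it is the source of the factor $\eta^{-2}$. Our bound has a similar averaging term, but it appears as an error in probability and not as an error in space.

## 3 Error Bounds Relative to the Noise

We use the kernel only through polynomial approximation. Let $0<a\le1$ and $r\ge1$. Call $f$ *$(M,r,a)$-approximable* if $Z$ splits into $M$ congruent cubes, called *cells*, on each of which $f$ is within $a$ of a polynomial map of degree at most $r$ in each variable. Define
$$
J=(257\,d^3\,6^d\,r^4)^p,\qquad \Gamma(T)=1+(3K/a)^{d(r+1)^p}+2T(15K/a)^{d+1}.
$$

### 3.1 A Discrepancy Between Transition Laws

A *test* is a $1$-Lipschitz function $\rho:\mathbb R^d\to[0,\infty)$ that vanishes outside $[0,1]^d$. Given a finite nonempty family $\mathcal T$ of tests, a *probe* is a set
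$$
A=\{y:\rho(y+c)\le t\},\qquad \rho\in\mathcal T,\ c\in\mathbb R^d,\ t\in\mathbb R,
$$
together with its parameters. We write $A^s$ for the probe with $t+s$ in place of $t$. Let $\theta(q)=\arcsin\sqrt q$. For $s\ge0$ define
$$
\Delta_s^{\mathcal T}(Q,Q')=\sup_A\max\big\{\theta(Q(A))-\theta(Q'(A^s)),\ \theta(Q'(A))-\theta(Q(A^s))\big\}.
$$
This is the error in probability that remains after a spatial slack $s$ is allowed. We omit $\mathcal T$ when it is fixed. The definition gives four properties.

- **(D1)** $\Delta$ is nonnegative, symmetric, nonincreasing in $s$, nondecreasing in $\mathcal T$, and invariant under a common translation of both laws.
- **(D2)** $\Delta_{s+s'}(Q,Q'')\le\Delta_s(Q,Q')+\Delta_{s'}(Q',Q'')$.
- **(D3)** $\Delta_s(Q,Q')=0$ if the two laws can be coupled within distance $s$.
- **(D4)** The set $\{Q:\Delta_s(Q,Q')\le h\}$ is closed under mixtures, since it is defined by upper and lower bounds on the probabilities of fixed sets.

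By right continuity in $t$, the unshifted probes may be replaced by $\{\rho(\cdot+c)<t\}$ without changing the supremum. Hence $\Delta_s$ is weakly lower semicontinuous, and in particular measurable.

A *grid probe* has $c\in a\mathbb Z^d$ and $t\in a\mathbb Z$. Round $c$ to the nearest grid point and choose a grid threshold in $[t+a/2,t+3a/2]$. This assigns to every probe $A$ a grid probe $A_0$ with
$$
A^s\subset A_0^s\subset A^{s+2a}\qquad\text{for all }s\in\mathbb R.\tag{3}
$$

**Lemma 1.** Let $\hat Q$ be the empirical law of $m$ independent draws from a law $Q$ on $[-6K,6K]^d$. Then
$$
\mathbb P\big(\Delta_{2a}(\hat Q,Q)>h\big)\le2|\mathcal T|(15K/a)^{d+1}e^{-mh^2}.
$$

Data control a discrepancy only on average over inputs. The next lemma converts this into a bound at every input. It resembles Nikolskii's inequality, but the set of harmless shifts of $P$ need not be convex, so the classical result does not apply.

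**Lemma 2.** Let $Q,P$ be any laws on $\mathbb R^d$. Let $e$ be a polynomial map from a cube $C\subset\mathbb R^p$ to $\mathbb R^d$, of degree at most $r$ in each variable. For every $s\ge0$,
$$
\sup_{z\in C}\Delta_{Js}\big(Q,P+e(z)\big)\le\frac J{\operatorname{vol}C}\int_C\Delta_s\big(Q,P+e(z)\big)\,dz.
$$

The proof writes any increment of $e$ as a sum of boundedly many increments between typical inputs. Both lemmas are proved in Appendix A.

### 3.2 Uniform Error Bounds

For each cell $C$, fix an $a$-net $\mathcal G_C$ of the polynomial maps of degree at most $r$ in each variable that are bounded by $K$ on $C$. A volume argument allows $|\mathcal G_C|\le(3K/a)^{d(r+1)^p}$. Fix also a product partition of $Z$ into *boxes*, refining the cells, on which every candidate in these nets varies by at most $a$.

Let $L>0$, let $m\ge2L$ be an integer, and put $h=\sqrt{L/m}$. The estimator $\mathrm{Fit}(\mathcal T)$ takes $4Mm$ samples. It keeps the first $2m$ in each cell and splits them into halves.

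1. **Candidate models.** For $g\in\mathcal G_C$, let $Q_g$ be the empirical law of the residuals $y_i-g(z_i)$ in the first half. Put $\mu_g(z)=Q_g+g(z)$. For each grid probe $A$, define the interval
$$
I_g(z,A)=\big[\theta(\mu_g(z)(A^{-6a}))-h,\ \theta(\mu_g(z)(A^{6a}))+h\big].
$$

2. **Pairwise tests.** Let $\gamma_{g,g'}(z)$ be the largest distance between $I_g(z,A)$ and $I_{g'}(z,A)$ over grid probes. It is attained, because all empirical masses are multiples of $1/m$. If it is zero, set $\Lambda_{g,g'}(z,y)=1$. Otherwise take the first maximizing probe $A$ in a fixed enumeration, and let $\alpha,\alpha'\in(0,\pi/2)$ be the facing endpoints of $I_g$ and $I_{g'}$. Set
$$
\Lambda_{g,g'}(z,y)=\frac{\sin\alpha'}{\sin\alpha}\mathbf 1_A(y)+\frac{\cos\alpha'}{\cos\alpha}\mathbf 1_{A^c}(y).
$$
Let $g_C$ be the first $g$ such that $\prod_i\Lambda_{g,g'}(z_i,y_i)<e^L$ for all $g'\in\mathcal G_C$. The product runs over the second half.

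3. **Alignment.** Fix a cell $C_0$ and put $Q=Q_{g_{C_0}}$. For each cell choose the first $t_C\in a\mathbb Z^d$ with $|t_C|\le4K$ and $\Delta_{49Ja}(Q_{g_C},Q+t_C)\le12Jh$. On each box in $C$, let $\hat f$ be the value of $g_C+t_C$ at the center of the box.

The output is $(\hat f,Q)$. If a step is impossible, the output is $\hat f=0$ with a point mass at $0$. In every case $|\hat f|\le5K$.

**Theorem 1 (Uniform Error Relative to the Noise).** Let Assumption 1 hold and let $f$ be $(M,r,a)$-approximable. Put $s=74Ja$ and $H=18Jh$. With probability at least $1-M\Gamma(|\mathcal T|)e^{-L}$,
$$
\Delta_s^{\mathcal T}\big(Q+\hat f(z),\,\mu(z)\big)\le H\qquad\text{for all }z\in Z.
$$

The spatial error $s$ is the noise-free approximation error times $74J$, whatever the sample size. The theorem makes no claim that $|\hat f-f|$ is small.

## 4 Application to Safety of Control Systems

The tests relevant to safety are distances to level sets of the barrier, and the barrier depends on the fitted model. We resolve this circularity by refinement. Let $R$ be the least positive integer with
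$$
2^R>(24RK/a+1)^d.
$$
For fixed $d$ we have $R=O(\log(2K/a))$. Put $\bar s=5Rs$ and $\bar H=5RH$, and define
$$
\Psi_b(q)=\sin^2\big(\min\{\pi/2,\theta(q)+b\}\big).
$$

Start with $\mathcal T_1=\{0\}$ and $(\hat f_1,Q_1)=\mathrm{Fit}(\mathcal T_1)$. Every use of data below takes fresh samples. For $j=1,\dots,R$, perform three steps.

1. **Synthesize.** Set $\mathcal B_0=\mathbf 1_{X_u}$. For $k=1,\dots,N$, define the tests
$$
\rho_{k,l}=\operatorname{dist}\big(\cdot,\{\mathcal B_{k-1}\ge l/m\}\big),\qquad\mathcal S_k=\{\rho_{k,1},\dots,\rho_{k,m}\}.
$$
Draw $m$ samples and let $\hat Q_k$ be the empirical law of their residuals $y_i-\hat f_j(z_i)$. Put $\hat\mu_k(z)=\hat Q_k+\hat f_j(z)$. Set $\mathcal B_k=1$ on $X_u$, and on $X_s$ set
$$
\mathcal B_k(x)=\min_u\frac1m\Big\lceil\sum_{l=1}^m\Psi_{\bar H}\big(\hat\mu_k(x,u)\{\rho_{k,l}\le\bar s\}\big)\Big\rceil.\tag{4}
$$
Let $\pi_k(x)$ be a minimizer. Since $\hat f_j$ is constant on boxes, this is a finite minimization, and $\mathcal B_k$ and $\pi_k$ are piecewise constant.

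2. **Refit.** Put $\mathcal T_{j+1}=\mathcal T_j\cup\mathcal S_1\cup\dots\cup\mathcal S_N$ and $(\hat f_{j+1},Q_{j+1})=\mathrm{Fit}(\mathcal T_{j+1})$.

3. **Check.** Accept the round if, for all $k$ and $z$,
$$
\Delta^{\mathcal S_k}_{\bar s-s}\big(\hat\mu_k(z),\,Q_{j+1}+\hat f_{j+1}(z)\big)\le\bar H-H.\tag{5}
$$

Return the certificate of the first accepted round, or the trivial certificate if none is accepted.

**Theorem 2 (Valid and Tight Certificates).** Let Assumption 1 hold and let $f$ be $(M,r,a)$-approximable. For $\delta\in(0,1)$, take
$$
L=\log\frac{(R+1)(M+N)\,\Gamma(2RNm)}\delta,
$$
and suppose $m\ge2L$. The procedure uses at most $(R+1)(4M+N)m$ samples. With probability at least $1-\delta$, its output is valid and $(\eta,\varepsilon)$-tight, where
$$
\eta=750RJa,\qquad\varepsilon=510\,RJ\,(\log m)\sqrt{NL/m}.
$$

The proof, in Appendix B, shows that every rejected round exposes a model error that is not a signed sum of the later errors. A pigeonhole argument allows only logarithmically many such errors.

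Below, constants may depend on $\kappa,B,\sigma_v,d,p$. The notation $\tilde O$ also hides powers of $\log(2N/(\eta\varepsilon\delta))$.

**Corollary 1 (Sample Complexity).** Under Assumption 1, for $\eta,\varepsilon,\delta\in(0,1)$, a valid and $(\eta,\varepsilon)$-tight certificate can be found with probability at least $1-\delta$ from the following numbers of samples.

(a) If $\kappa$ is a Matérn kernel of smoothness $\nu>0$,
$$
n=\tilde O\big(N\varepsilon^{-2}(\eta^{-p/\nu}+N)\big).
$$

(b) If $\kappa$ is real analytic on a neighborhood of $Z\times Z$,
$$
n=O\Big(N^2\varepsilon^{-2}\log^{9p+6}\frac{2N}{\eta\varepsilon\delta}\Big).
$$

Part (b) covers the squared exponential kernel and its composition with any fixed tanh or GeLU network. These are the kernels used by Reed et al. (2024).

The next result compares our certificate with two benchmarks that do not involve an adversary on the state.

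**Corollary 2.** Suppose $f$ is $L_f$-Lipschitz in $x$, uniformly in $u$, with $L_f\ge1$.

(a) Let $\bar V_N$ be the optimal failure probability of the unperturbed system for the smaller safe set $\{x:\operatorname{dist}(x,X_u)>\eta_0\}$, where $\eta_0\in(0,1)$. If $\eta\le\eta_0/(NL_f^N)$, then $V_N^\eta\le\bar V_N$. In particular, for an analytic kernel,
$$
O\Big(N^2\varepsilon^{-2}\big(N+\log\tfrac2{\eta_0\varepsilon\delta}\big)^{9p+6}\Big)
$$
samples give, with probability at least $1-\delta$, a valid certificate with $\sqrt{\mathcal B_N}\le\sqrt{\bar V_N}+\varepsilon$.

(b) Let $\beta\ge0$, and let $\mathcal B\ge0$ be a Borel function that is at least $1$ within distance $\eta$ of $X_u$. Suppose each $x\in X_s$ has a control $u$ such that
$$
\mathbb E\,\mathcal B(f(x,u)+e+v)\le\mathcal B(x)+\beta\qquad\text{for all }|e|\le L_f\eta.
$$
Then $V_N^\eta\le\mathcal B+N\beta$.

Part (a) requires no stability of the dynamics. By part (b), our certificate matches, up to $3\varepsilon$, every barrier that tolerates model errors of order $\eta$, even one designed with knowledge of $P$.

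## 5 Lower Bounds

**Theorem 3.** Let $\kappa$ be a Matérn kernel with $\nu>1$, and let $B,\sigma_v>0$. There is $c>0$, depending only on $\kappa,B,p$, such that the following hold for $\eta\le c$.

(a) Let $\varepsilon\le1/40$ and $\eta\sqrt N/\varepsilon\le\min\{\sigma_v,\eta^{1/\nu}\}$. There are a safe set and a zero-mean noise law bounded by $\sigma_v$ with the following property. Any method that returns a valid, $(\eta,\varepsilon)$-tight certificate with probability at least $3/4$, for every $f$ in Assumption 1, needs
$$
n\ge c\,N\varepsilon^{-2}\eta^{-p/\nu}.
$$

(b) For some zero-mean noise law bounded by $\sigma_v$, any method that estimates every such $f$ with uniform error less than $\eta$, with probability at least $3/4$, needs $n\ge c\,\sigma_v^2\,\eta^{-2-p/\nu}$.

Both statements hold even if the method knows the noise law.

Part (b) is a version of the familiar regression lower bound and is included for comparison. Under the conditions of (a), and if also $\eta^{-p/\nu}\ge N$, Corollary 1 shows that the minimax sample complexity of certification is
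$$
\tilde\Theta\big(N\varepsilon^{-2}\eta^{-p/\nu}\big).
$$
These conditions all hold once $\eta$ is smaller than a constant times a fixed power of $\varepsilon/N$.

For confidence sets that must be valid under unknown noise, the gap can be exponential in the horizon.

**Proposition 1.** Take $d=p=1$, $\kappa(z,z')=1+zz'$, $B=3$, $\sigma_v=1$ and $X_s=(0,1)$. Suppose a method returns a set of functions that contains the true dynamics with probability at least $0.9$, whenever Assumption 1 holds and the noise has mean zero. Apply it to $f(x)=2x-\frac12$ with $v=0$, for which $\frac12$ is an equilibrium. If $n\le2^{N-2}$, then with probability at least $13/15$ the set contains a function whose noise-free trajectory from $\frac12$ leaves $X_s$ within $N$ steps.

*Proof.* Put $b=1/(4n)$. Consider the dynamics $f+b$, with noise equal to $-b$ with probability $1-b$ and to $1-b$ otherwise. This noise has mean zero. With probability at least $3/4$, all $n$ noise values equal $-b$, and then the data are distributed as noise-free data from $f$. On such data the returned set therefore omits $f+b$ with probability at most $0.1/0.75=2/15$. The trajectory of $f+b$ is $\frac12+b(2^k-1)$ until it exits. Since $b\ge2^{-N}$, it exits by step $N$. ∎

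A barrier that is robust to such a set certifies nothing at $x=\frac12$. For the same system, Corollary 2(a) with $\eta_0=1/4$ certifies failure probability at most $\varepsilon^2$ from polynomially many samples in $N$.

## 6 Conclusion

With additive i.i.d. noise, the data needed to certify safety at spatial resolution $\eta$ are governed by the noise-free approximation rate of the kernel. Every bounded noise law, known or not, costs at most a factor polynomial in $N/\varepsilon$ and $\log(1/\eta)$ at a fixed confidence level. For Matérn kernels with $\nu>1$ and small $\eta$, our bound is minimax up to logarithms.

These results concern sample complexity. The constants are large, and the estimator searches a net exhaustively, so it is not yet a practical replacement for GPR. We do not know whether the term $N^2\varepsilon^{-2}$ is necessary, and we have not determined the exact rate for large $\eta$. The argument also relies on the noise law being the same at all inputs.

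## A Appendix: Proofs of the Error Bounds

We write $D_s(t)=\Delta_s(P,P+t)$. Properties (D1)–(D3) give
$$
D_s(-t)=D_s(t),\qquad D_{s+s'}(t+t')\le D_s(t)+D_{s'}(t'),\qquad D_s(t)=0\ \text{ if }|t|\le s.\tag{6}
$$

### A.1 Proof of Lemma 1

Jensen's inequality gives, for Bernoulli laws,
$$
\mathrm{KL}(q'\|q)\ge-2\log\cos(\theta(q')-\theta(q))\ge(\theta(q')-\theta(q))^2.
$$
By Chernoff's bound, each fixed set $A$ satisfies $|\theta(\hat Q(A))-\theta(Q(A))|\le h$, except with probability $2e^{-mh^2}$.

A probe contains all or none of $[-6K,6K]^d$ unless $|c|\le7K$ and $0\le t<1/2$. At most $|\mathcal T|(15K/a)^{d+1}$ grid probes meet these conditions. A union bound and (3) finish the proof. ∎

### A.2 Proof of Lemma 2

By rescaling, take $C=[0,1]^p$. First let $p=1$, and put
$$
\psi(w)=\Delta_s(Q,P+e(w)),\qquad I=\int_0^1\psi.
$$
The triangle inequality through $Q$ gives
$$
D_{2s}(e(w')-e(w))\le\psi(w)+\psi(w').\tag{7}
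$$

*Choice of coordinates.* Let $E$ be the span of the derivatives $e'(w)$, and let $k\le d$ be its dimension. If $k=0$, then $e$ is constant and the claim is immediate. Otherwise choose $w_1,\dots,w_k\in[0,1]$ maximizing $|\det(e'(w_1),\dots,e'(w_k))|$ in $E$. Identify $E$ with $\mathbb R^k$ through this basis, and let $\|\cdot\|$ be the maximum norm in these coordinates.

Cramer's rule gives $\|e'(w)\|\le1$ for all $w$. Markov's polynomial inequality states that $\sup|q'|\le2r^2\sup|q|$ on $[0,1]$ for a polynomial $q$ of degree at most $r$. It gives $\|e''(w)\|\le2r^2$.

Put $\ell=1/(4dr^2)$. For each $i$, choose an interval in $[0,1]$ of length $\ell$ that contains $w_i$, and let $\Omega$ be the product of these intervals. Define
$$
\Phi(u)=\sum_{i=1}^k\big(e(u_i)-e(0)\big),\qquad u\in\Omega.
$$
Each entry of the Jacobian of $\Phi$ differs from the identity by at most $2r^2\ell=1/(2d)$. Hence $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz on $\Omega$.

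*Small shifts are harmless.* Let $\Omega'$ be the concentric cube of side $\ell/2$, and fix $\tau\in E$ with $\|\tau\|\le\ell/8$. For $u\in\Omega'$, the map
$$
u'\mapsto u'-\Phi(u')+\Phi(u)+\tau
$$
is a contraction of the closed ball of radius $\ell/4$ about $u$ into itself. Its fixed point $T(u)\in\Omega$ satisfies $\Phi(T(u))=\Phi(u)+\tau$.

Since $\Phi$ changes distances by factors between $1/2$ and $3/2$, both $T$ and its inverse are $3$-Lipschitz. If $u$ is uniform on $\Omega'$, then $T(u)$ therefore has density at most $(6/\ell)^k$ on $\Omega$. So every coordinate of $u$ or of $T(u)$ has density at most $6^d/\ell$.

Now $\tau=\sum_i\big(e(T(u)_i)-e(u_i)\big)$ for every $u\in\Omega'$. Apply (6) and (7), and average over $u$:
$$
D_{2ds}(\tau)\le\mathbb E\sum_i\big(\psi(u_i)+\psi(T(u)_i)\big)\le\frac{2d\,6^d}{\ell}\,I.
$$

*All increments are harmless.* Choose $w_0$ with $\psi(w_0)\le I$. For any $w$ we have $\|e(w)-e(w_0)\|\le1$. This increment is thus the sum of $8/\ell=32dr^2$ equal vectors of norm at most $\ell/8$. By (6) and (D2),
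$$
\Delta_{(64d^2r^2+1)s}(Q,P+e(w))\le\big(1+256\,d^3\,6^d\,r^4\big)I.
$$
Both factors are at most $257d^36^dr^4$, which proves the case $p=1$. For general $p$, apply this case to one variable at a time. ∎

### A.3 Proof of Theorem 1

A given cell receives fewer than $2m$ samples with probability at most $e^{-m/2}\le e^{-L}$. Condition on the cell labels. The samples retained in $C$ are then i.i.d., with inputs uniform on $C$. Fix $g^*\in\mathcal G_C$ with $|g^*-f|\le2a$ on $C$.

*One candidate is accurate.* Let $\hat P$ be the empirical law of the unobserved noise values in the first half. By Lemma 1, $\Delta_{2a}(\hat P,P)\le h$, except with probability $2|\mathcal T|(15K/a)^{d+1}e^{-L}$. The laws $\mu_{g^*}(z)$ and $\hat P+f(z)$ can be coupled within $4a$. Thus
$$
\Delta_{6a}(\mu_{g^*}(z),\mu(z))\le h\qquad(z\in C).\tag{8}
$$
In particular, $\theta(\mu(z)(A))\in I_{g^*}(z,A)$ for every $z$ and every grid probe. Condition on a first half for which (8) holds.

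*The selected candidate is accurate on average.* Fix $g$ and $z$. If $\gamma_{g^*,g}(z)>0$, let $A,\alpha,\alpha'$ define $\Lambda_{g^*,g}(z,\cdot)$, and put $q=\mu(z)(A)$. Then
$$
\mathbb E[\Lambda_{g^*,g}(z,y)\mid z]=q\frac{\sin\alpha'}{\sin\alpha}+(1-q)\frac{\cos\alpha'}{\cos\alpha}.
$$
If $\alpha<\alpha'$, this increases in $q$, and $q\le\sin^2\alpha$. If $\alpha>\alpha'$, it decreases in $q$, and $q\ge\sin^2\alpha$. In both cases it is at most
$$
\cos(\alpha-\alpha')\le1-\gamma_{g^*,g}(z)^2/3.
$$
The last bound also holds when $\gamma_{g^*,g}(z)=0$. By Markov's inequality and a union bound, except with probability $|\mathcal G_C|e^{-L}$,
$$
\prod_i\Lambda_{g^*,g}(z_i,y_i)<\exp\Big(L-\frac m3\mathbb E_z\gamma_{g^*,g}(z)^2\Big)\qquad\text{for all }g\in\mathcal G_C.
$$
So $g^*$ passes step 2, and $g_C$ exists. Since $\Lambda_{g_C,g^*}=1/\Lambda_{g^*,g_C}$, the product for $g=g_C$ exceeds $e^{-L}$. Writing $\gamma=\gamma_{g^*,g_C}$, we obtain $\mathbb E_z\gamma^2\le6h^2$, and hence $\mathbb E_z\gamma\le3h$.

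The definition of the intervals and (3) give
$$
\Delta_{14a}(\mu_{g_C}(z),\mu_{g^*}(z))\le2h+\gamma(z).
$$
Combine this with (8), and replace $f$ by $g^*$ at the cost of $2a$ in slack:
$$
\Delta_{22a}\big(Q_{g_C},P+g^*(z)-g_C(z)\big)\le3h+\gamma(z).
$$

*It is accurate everywhere.* The right side has average at most $6h$, and $g^*-g_C$ is polynomial. Apply Lemma 2, and replace $g^*$ by $f$ again:
$$
\Delta_{24Ja}\big(Q_{g_C},P+f(z)-g_C(z)\big)\le6Jh\qquad(z\in C).\tag{9}
$$
A union bound gives (9) in all cells, with the probability stated in the theorem.

*Alignment.* Choose $z\in C$ and $z_0\in C_0$, and put $t=(f-g_C)(z)-(f-g_{C_0})(z_0)$. Then $|t|\le4K$, and (9) gives
$$
\Delta_{48Ja}(Q_{g_C},Q+t)\le12Jh.
$$
Rounding $t$ toward zero onto $a\mathbb Z^d$ shows that an admissible $t_C$ exists. For any admissible $t_C$, (9) and (D2) give
$$
\Delta_{73Ja}\big(Q+t_C+g_C(z),\mu(z)\big)\le18Jh\qquad(z\in C).
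$$
Passing to box centers costs at most $a$ more in slack. ∎

## B Appendix: Proofs for Safety Certification

### B.1 Accumulation of Errors

For a random variable $Y\ge0$, define
$$
\mathcal E_b[Y]=\int_0^1\Psi_b\big(\mathbb P(Y\ge t)\big)\,dt.
$$
This functional is monotone in $Y$, and $\mathcal E_b[Y+c]\le\mathcal E_b[Y]+c$ for $c\ge0$. For $\lambda\in(0,1]$, put $\varphi(w)=w+\lambda w(1-w)$. It is an increasing, $2$-Lipschitz map of $[0,1]$ onto itself.

**Lemma 3.** If $Y\in[0,1]$, $m\ge3$ and $b\ge m^{-1/2}$, then
$$
\mathcal E_b[\varphi(Y)]+\frac1m\le\varphi(\mathbb EY)+\frac{8b^2\log^2m}{\lambda}.
$$

*Proof.* Taylor's theorem for $\sin^2$ gives
$$
\Psi_b(q)\le q+2b\sqrt{q(1-q)}+b^2.
$$
Let $\sigma$ be the standard deviation of $Y$, and put $Y'=\varphi(Y)$. Then $\mathbb EY'=\varphi(\mathbb EY)-\lambda\sigma^2$, and $Y'$ has standard deviation at most $2\sigma$. For $q(t)=\mathbb P(Y'\ge t)$, Chebyshev's inequality gives
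$$
\sqrt{q(t)(1-q(t))}\le\min\Big\{\frac12,\frac{2\sigma}{|t-\mathbb EY'|}\Big\}.
$$
Splitting at $|t-\mathbb EY'|=m^{-1/2}$ bounds its integral over $[0,1]$ by $m^{-1/2}+2\sigma\log m$. Therefore
$$
\mathcal E_b[Y']+\frac1m\le\varphi(\mathbb EY)-\lambda\sigma^2+4b\sigma\log m+4b^2.
$$
Finally, $4b\sigma\log m-\lambda\sigma^2\le4b^2\log^2m/\lambda$. ∎

### B.2 Proof of Theorem 2

Run all $R$ rounds for the purpose of analysis, and put $e_j=f-\hat f_j$. Given $\hat f_j$, fresh residuals in round $j$ have the law
$$
\bar Q_j=\int_Z\big(P+e_j(z')\big)\,dz',
$$
which is supported in $[-6K,6K]^d$.

Every test family has at most $2RNm$ members. Each is determined before the samples used with it are drawn. So Theorem 1 and Lemma 1 apply conditionally, and with probability at least $1-\delta$,
$$
\Delta_s^{\mathcal T_j}\big(Q_j,P+e_j(z)\big)\le H\qquad(1\le j\le R+1,\ z\in Z),\tag{10}
$$
$$
\Delta_{2a}^{\mathcal S_k}(\hat Q_k,\bar Q_j)\le h\qquad\text{in every round }j\text{ and step }k.\tag{11}
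$$
We work on this event.

*Some round is accepted.* Write $D^j$ for $D$ with the family $\mathcal T_j$. By (10),
$$
D^j_{2s}\big(e_j(z)-e_j(z')\big)\le2H\qquad\text{for all }z,z'.
$$
We claim that some $j\le R$ satisfies
$$
D^{j+1}_{2Rs}\big(e_j(z)-e_j(z')\big)\le2RH\qquad\text{for all }z,z'.\tag{12}
$$

Suppose not. For each $j$, choose a difference $t_j=e_j(z)-e_j(z')$ that violates (12). Since $|t_j|\le12K$, the $2^R$ subset sums of $t_1,\dots,t_R$ lie in a cube of side $24RK$. By the choice of $R$, two distinct subsets have sums within distance $a$. Subtract these sums, and let $j$ be the first index that does not cancel. This gives
$$
t_j=\sum_{i>j}c_it_i+t_0,\qquad c_i\in\{-1,0,1\},\quad|t_0|\le a.
$$
For $i>j$ we have $\mathcal T_{j+1}\subset\mathcal T_i$, so $D^{j+1}_{2s}(t_i)\le2H$. Now (6) gives $D^{j+1}_{2Rs}(t_j)\le2(R-1)H$, a contradiction.

For the round in (12), property (D4) yields
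$$
\Delta_{2Rs}^{\mathcal T_{j+1}}\big(\bar Q_j,P+e_j(z)\big)\le2RH\qquad\text{for all }z.
$$
Combine this with (11), and with (10) for $j+1$:
$$
\Delta^{\mathcal S_k}_{2Rs+2a+s}\big(\hat\mu_k(z),Q_{j+1}+\hat f_{j+1}(z)\big)\le2RH+h+H.
$$
Since $2a\le s$ and $h\le H$, this implies (5).

*Every accepted round is valid.* In an accepted round, (5) and (10) give $\Delta_{\bar s}^{\mathcal S_k}(\hat\mu_k(z),\mu(z))\le\bar H$ for all $k$ and $z$. Put $b=2\bar H$. We have $\Psi_{\bar H}\circ\Psi_{\bar H}=\Psi_b$ and $2\bar s=740RJa<\eta$. Hence
$$
\begin{aligned}
\mu(z)\{\mathcal B_{k-1}\ge l/m\}
&\le\Psi_{\bar H}\big(\hat\mu_k(z)\{\rho_{k,l}\le\bar s\}\big)\\
&\le\Psi_b\big(\mu(z)\{\rho_{k,l}\le2\bar s\}\big)\\
&\le\Psi_b\big(\mu(z)\{\mathcal B_{k-1}^{[\eta]}\ge l/m\}\big).
\end{aligned}\tag{13}
$$
All values of $\mathcal B_{k-1}$ are multiples of $1/m$. Averaging the first inequality over $l$, at $z=(x,\pi_k(x))$, proves (1).

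*Every accepted round is tight.* The other inequalities in (13), together with (4), give
$$
\mathcal B_k(x)\le\mathcal E_b\big[\mathcal B_{k-1}^{[\eta]}(f(x,u)+v)\big]+\frac1m\qquad(x\in X_s,\ u\in U).
$$
Put $\zeta=8b^2\log^2m$. We prove by induction that
$$
\mathcal B_k\le\varphi(V_k^\eta)+k\zeta/\lambda.
$$
This holds for $k=0$, and it always holds on $X_u$. Since $\varphi$ is increasing, the statement for $k-1$ implies
$$
\mathcal B_{k-1}^{[\eta]}\le\varphi\big((V_{k-1}^\eta)^{[\eta]}\big)+(k-1)\zeta/\lambda.
$$
Apply Lemma 3 with $Y=(V_{k-1}^\eta)^{[\eta]}(f(x,u)+v)$, and take the infimum over $u$. This gives the statement for $k$.

Since $b=180RJ\sqrt{L/m}$, we have $N\zeta\le\varepsilon^2$. Writing $V=V_N^\eta(x)$, we conclude that
$$
\mathcal B_N(x)\le V+\lambda V+\varepsilon^2/\lambda\qquad\text{for every }\lambda\in(0,1].
$$
Take $\lambda=\varepsilon/\sqrt V$ if $V\ge\varepsilon^2$, and $\lambda=1$ otherwise. In both cases $\mathcal B_N(x)\le(\sqrt V+\varepsilon)^2$. ∎

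### B.3 Proof of Corollary 1

Put $\ell=\log(2N/(\eta\varepsilon\delta))$.

(a) The Matérn spectral density satisfies $S(\omega)\le C(1+|\omega|)^{-2\nu-p}$. Each component of $f$ has the form $\int e^{i\omega\cdot z}F(\omega)S(\omega)^{1/2}d\omega$ with $\|F\|_2\le B$.

Take $r=\lfloor\nu\rfloor+1$. On a cube of side $w\le1$, replace $e^{i\omega\cdot z}$ by its Taylor polynomial of degree $r$ when $|\omega|\le1/w$, and by zero otherwise. After taking real parts, the Cauchy–Schwarz inequality bounds the error by
$$
CB\Big(\int\min\{1,|\omega|w\}^{2r+2}S(\omega)\,d\omega\Big)^{1/2}\le C'Bw^\nu.
$$
So $f$ is $(M,r,a)$-approximable with $M=O(a^{-p/\nu})$, and $J$ is constant.

Choose $a=c\eta/\ell$ with $c$ small, so that $750RJa\le\eta$. Then $R$ and $L$ are $O(\ell)$ for $m$ of order $N\varepsilon^{-2}\ell^5$. With a large enough constant in $m$, Theorem 2 gives the claim.

(b) At interior points, every RKHS function $g$ satisfies
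$$
|\partial^\alpha g(z)|\le\|g\|_\kappa\big(\partial_z^\alpha\partial_{z'}^\alpha\kappa(z,z')|_{z'=z}\big)^{1/2}
$$
(Steinwart and Christmann 2008, Corollary 4.36). Analyticity and compactness give $|\partial^\alpha f|\le CB\,\alpha!\,A^{|\alpha|}$ for a constant $A\ge1$. On cells of fixed side at most $1/(2pA)$, Taylor polynomials of degree $r$ therefore have error at most $CB2^{-r}$.

We may thus take $M=O(1)$, $r=O(\ell)$ and $a=c\eta/\ell^{4p+1}$. Then $J=O(\ell^{4p})$, $R=O(\ell)$ and $L=O(\ell^{p+1})$, and $750RJa\le\eta$ for small $c$. Apply Theorem 2 with $m$ of order $N\varepsilon^{-2}\ell^{9p+5}$. ∎

### B.4 Proof of Corollary 2

(a) The functions $\bar V_k$ satisfy recursion (2) for the smaller safe set, with the operation $[\eta]$ omitted. Put $r_N=0$ and $r_{k-1}=L_fr_k+\eta$, so that every $r_k\le\eta_0$. We show by induction that
$$
V_k^\eta(x)\le\bar V_k(x')\qquad\text{whenever }|x-x'|\le r_k.
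$$
If $x'$ is outside the smaller safe set, the right side is $1$. Otherwise $x\in X_s$, which settles $k=0$. For $k\ge1$, every point within $\eta$ of $f(x,u)+v$ is within $r_{k-1}$ of $f(x',u)+v$. Apply the induction hypothesis, take expectations, and minimize over $u$.

For an analytic kernel, $L_f$ is bounded in terms of $\kappa$ and $B$. The sample bound then follows from Corollary 1(b).

(b) We show by induction that $(V_k^\eta)^{[\eta]}(y)\le\mathcal B(y)+k\beta$. This is clear if $y$ is within $\eta$ of $X_u$. Otherwise every $x$ with $|x-y|<\eta$ is safe, which settles $k=0$. For $k\ge1$, use at $x$ the control $u$ assigned to $y$. Since $|f(x,u)-f(y,u)|\le L_f\eta$,
$$
V_k^\eta(x)\le\mathbb E\,\mathcal B(f(x,u)+v)+(k-1)\beta\le\mathcal B(y)+k\beta.
$$
Taking the supremum over $x$ completes the induction. ∎

## C Appendix: Proof of Theorem 3

*Two hypotheses.* Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals $1$ on $[-1,1]^p$ and vanishes outside $[-2,2]^p$. The Matérn RKHS is norm-equivalent to the restriction of $H^{\nu+p/2}(\mathbb R^p)$ to $Z$ (Wendland 2004, Chapter 10). It therefore contains the constants, and any translate of $\chi(\cdot/w)$ has norm at most $Cw^{-\nu}$ for $w\le1$.

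Take $w=C_1\eta^{1/\nu}$ with $C_1\ge1$ large. Let $z^\circ=(x^\circ,u^\circ)=(2w,\dots,2w)$, and let $\mathbf e_1$ be the first unit vector. Define
$$
f_0(z)=x^\circ,\qquad f_1(z)=x^\circ-2\eta\,\chi\big((z-z^\circ)/w\big)\mathbf e_1.
$$
For $\eta\le c$, both functions satisfy Assumption 1, and $w\le1/4$.

Let $\xi_0$ have density $\cos^2(\pi t/2)$ on $[-1,1]$. Write $\mathsf H^2$ for the squared $L^2$ distance between square roots of densities. The square root of this density has a weak derivative with squared norm $\pi^2/4$, so
$$
\mathsf H^2(\xi_0,\xi_0+t)\le\pi^2t^2/4.
$$

Suppose $v=\xi\mathbf e_1$, where $\mathsf H^2(\xi,\xi+t)\le\mathcal I t^2$ for all $t$. The hypotheses differ by at most $2\eta$, on a set of volume at most $(4w)^p$. The squared total variation distance between the two laws of the data is thus at most $4n(4w)^p\mathcal I\eta^2$. A test with both errors at most $1/4$ requires this distance to be at least $1/2$. It therefore requires
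$$
n\ge\frac{1}{16\,(4w)^p\,\mathcal I\eta^2}.\tag{14}
$$

*Part (b).* Take $\xi=\sigma_v\xi_0$, so that $\mathcal I=\pi^2/(4\sigma_v^2)$. An estimate with error less than $\eta$ at $z^\circ$ distinguishes the hypotheses, and (14) gives the claim.

*Part (a).* Put $b=\eta/(20\varepsilon)\ge2\eta$ and $\tau=(\sqrt N+1)b$. Let
$$
\xi=\begin{cases}\sqrt N\,b\,\xi_0&\text{with probability }1-1/N,\\ \pm\tau+b\,\xi_0&\text{with probability }1/(2N)\text{ each.}\end{cases}
$$
This noise has mean zero, and
$$
|\xi|+3\eta\le5\sqrt N\,b\le\min\{\sigma_v,w\}.
$$
By joint convexity of $\mathsf H^2$, we may take $\mathcal I=5/(Nb^2)$, so that $\mathcal I\eta^2=2000\,\varepsilon^2/N$. The safe set is
$$
X_s=\{x\in[0,1]^d:x_1<2w+\tau\}.
$$

Under $f_0$, whatever the control, a step fails exactly when $\xi\ge\tau$. This has probability $q_0=1/(4N)$. Every valid certificate therefore has
$$
\mathcal B_N(x^\circ)\ge1-(1-q_0)^N.
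$$

Under $f_1$, use the control $u^\circ$. From a safe state within $w$ of $x^\circ$, the next state stays within $w$ of $x^\circ$, even after a perturbation smaller than $\eta$. It is also safe whenever $\xi<\tau+\eta$. The density of $\xi_0$ is at least $1/2$ on $[0,1/2]$, so
$$
q_1:=\mathbb P(\xi\ge\tau+\eta)=q_0-\frac{\mathbb P(0\le\xi_0<20\varepsilon)}{2N}\le q_0-\frac{5\varepsilon}N.
$$
Induction in (2) gives $V_N^\eta(x^\circ)\le1-(1-q_1)^N$. Every $(\eta,\varepsilon)$-tight certificate therefore has
$$
\mathcal B_N(x^\circ)\le1-(1-q_1)^N+3\varepsilon.
$$

Finally,
$$
(1-q_1)^N-(1-q_0)^N\ge N(q_0-q_1)(1-q_0)^{N-1}\ge\tfrac{15}4\varepsilon>3\varepsilon.
$$
So the value $\mathcal B_N(x^\circ)$ distinguishes $f_0$ from $f_1$ with both errors at most $1/4$. By (14), $n\ge cN\varepsilon^{-2}\eta^{-p/\nu}$. ∎
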